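\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Condition}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Collaborative Filtering with Information-Rich Entities:\\ Polynomially Many Clusters from $O(M\log M)$ Ratings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the exact recovery of a rating matrix whose $\Theta(M)$ users and $M$ items each form $K$ hidden clusters, when a few members of every cluster are information-rich. The co-clustering theorem of Zhu, Wu, Ying and Srikant for this model applies only when $\omega(M\sqrt{K\log M})$ noisy ratings are observed. We give a polynomial-time algorithm that succeeds under weaker conditions. For $K\le\sqrt M$ and suitable sampling rates, it recovers every matrix in the model from $O(M\log M+M^{7/10}K^{11/10}\log^{3/2}M)$ ratings. For $K\le (M^3/\log^5M)^{1/11}$ this is $O(M\log M)$, which is optimal within a constant factor among all algorithms. We also show that low-degree estimators need roughly $\min\{\sqrt{MK^3},M\sqrt K\}$ ratings. The upper and lower exponents agree unless $M^{3/11}<K<M^{1/2}$, and in that range they differ by at most $1/15$.
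\end{abstract}

\section{Introduction}

A recommender system sees a small and noisy part of a matrix of ratings and has to predict the rest. Suppose that the matrix has $\Theta(M)$ rows (users) and $M$ columns (items), that each side is divided into $K$ clusters, and that a preference depends only on the two clusters involved. Such a matrix is described by $O(M\log K+K^2)$ bits, far fewer than a general matrix of rank $K$. How much of this saving an efficient algorithm can realize depends on how the ratings are sampled.

\paragraph{Uniform sampling} Every entry is equally likely to be seen. The known polynomial-time methods then need at least of the order of $M\min\{K,\sqrt M\}$ ratings.

\paragraph{Heterogeneous sampling} In real data some users and items have many more ratings than the others. Zhu, Wu, Ying and Srikant \cite{ZWYS} modeled this by giving each cluster a bounded number of \emph{information-rich} members, sampled at rate $\beta$. The other members are \emph{information-sparse} and are sampled at rate $\alpha=o(\beta)$. Their algorithm compares each user with the rich users. For this to work, a sparse user and a rich user must have rated some items in common, which takes about $M\sqrt K$ ratings in total.

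\medskip
We show that rich entities remain useful when a typical sparse user and a typical rich user have no rated item in common.

\subsection{Prior Work}

The closest result is Theorem 4 of \cite{ZWYS}. It guarantees exact recovery if each block receives $\omega(\log M)$ ratings on average and
\begin{equation}\label{eq:old}
\alpha\beta M=\omega(\log M)\qquad\text{or}\qquad \beta^2K=\omega(\log M).
\end{equation}
The expected number of ratings is $\Theta(\alpha M^2+\beta KM)$. Since $\alpha M^2+\beta KM\ge 2M\sqrt{K\cdot\alpha\beta M}$ and $\beta KM=M\sqrt{K\cdot\beta^2K}$, condition \eqref{eq:old} forces $\omega(M\sqrt{K\log M})$ ratings however $\alpha$ and $\beta$ are chosen. The lower bound in \cite{ZWYS} is $K^2$, so there is a polynomial gap below $K=M^{2/3}$. We know of no later efficient algorithm that narrows it. When only users are clustered, the bounds of \cite{ZWYS} already differ by just a logarithmic factor, and we do not revisit that case.

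For uniform sampling, the block model goes back to \cite{ADD,BD}. Xu et al.\ \cite{Xu} compare several methods on random binary blocks. Nearest-neighbor clustering uses $O(M^{3/2}\sqrt{\log M})$ ratings, a spectral method uses $O(MK^2\log^2M)$, and a convex program uses $O(MK\log M)$ under an incoherence conjecture. The order $MK\log M$ was recently attained for noiseless completion of incoherent rank-$K$ matrices \cite{Hariri,Yan}. Least squares over all co-clusterings has vanishing mean squared error with $\omega(M\log K+K^2)$ entries \cite{GLMZ}, but it is not known to be efficiently computable. Low-degree lower bounds for related homogeneous models appear in \cite{LG,EGV,Even}.

The ratings of the rich items can also be viewed as $\Theta(M)$ samples from a $K$-component mixture in dimension $\Theta(K)$, with squared separation of order $\beta K$. Gaussian mixtures can be clustered efficiently at about logarithmic squared separation, given a sufficiently large polynomial number of samples \cite{LL,DK}. For orthogonal means with random signs, Carpentier and Verzelen \cite{CV} located the low-degree threshold at squared separation $\min\{K/M^{1/4},\sqrt K\}$, up to logarithms. By analogy, one would not expect a mixture method to get below $M^{3/4}K$ ratings when $K\le\sqrt M$. Our term $M^{7/10}K^{11/10}$ is smaller by a factor $(M/K^2)^{1/20}$, because we use the rich users and the rich items together.

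Several of our tools are borrowed. Similarity to rich users and the final vote come from \cite{ZWYS,BD}. Regression with unbiased moment estimates is standard for noisy covariates \cite{LW}. Reweighted second moments are used for clustering and tensor decomposition in \cite{BV,SS}. Truncation for heavy-tailed matrices \cite{Minsker} and median-type selection among repeated estimates \cite{HS} are also known. Our low-degree bound uses the cumulant method of Schramm and Wein \cite{SW}, with conditioning on the labels as in \cite{EGV}.

\subsection{Our Results}

\begin{enumerate}[leftmargin=*]
\item We add a third alternative to \eqref{eq:old}, under which $\alpha\beta M$ and $\beta^2K$ may both be polynomially small (Theorem \ref{thm:main}). It saves a polynomial factor in the number of ratings whenever $K=M^{\kappa}$ with $0<\kappa<1/2$. The guarantee holds for every matrix in the model of \cite{ZWYS}, with no assumption of randomness, incoherence or good conditioning.

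\item Every algorithm needs $\Omega(M\log M)$ ratings (Theorem \ref{thm:it}). Ours attains this order for all $K\le(M^3/\log^5M)^{1/11}$.

\item We prove a lower bound for low-degree estimators that holds for every division of the ratings between rich and sparse entities (Theorem \ref{thm:ld}). It is evidence that $\sqrt M$ is exactly the number of clusters at which polynomial improvements on \cite{ZWYS} cease to be possible.
\end{enumerate}

\section{Model}

There are $U=\Theta(M)$ users and $M$ items. Each side has $K=O(M/\log M)$ unknown clusters, whose sizes are uniformly $(1+o(1))U/K$ and $(1+o(1))M/K$ respectively. The preference matrix ${\bf B}=(b_{um})$ has entries in $\{1,\dots,G\}$. If $u$ is in user-cluster $k$ and $m$ is in item-cluster $l$, then $b_{um}=c_{kl}$. We observe ${\bf R}=(r_{um})$, where $r_{um}=\star$ marks an erased entry. Noise and erasures act independently of each other and across entries.

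\begin{assumption}[Fractional Separability]\label{c:sep}
For a constant $\mu<1$, rows of $\bf B$ from different clusters agree in at most $\mu M$ places, and columns from different clusters agree in at most $\mu U$ places.
\end{assumption}

\begin{assumption}[Biased Rating]\label{c:noise}
For a constant $p>1/G$, an observed rating equals $b_{um}$ with probability $p$. It takes each other value with probability $q=(1-p)/(G-1)$.
\end{assumption}

\begin{assumption}[Heterogeneous Users and Items]\label{c:het}
Every cluster has between $2$ and $\eta$ rich members, where $\eta$ is a constant, and its other members are sparse. Entry $(u,m)$ is observed with probability $\rho_{um}$, which is $\beta$ if $u$ or $m$ is rich and $\alpha$ otherwise. Here $\alpha=o(\beta)$ and $\beta\le\beta_{\max}$ for a constant $\beta_{\max}\in(0,1)$.
\end{assumption}

\subsection{Remarks on the conditions}

\begin{enumerate}[leftmargin=*]
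\item This is the co-clustering model of \cite{ZWYS}, except that the cluster sizes need only be asymptotically equal.
\item Our algorithm is given $K,p,\mu,\alpha$ and $\beta$. It is not told which entities are rich.
\item The number $X_{\bf R}$ of observed ratings satisfies $E[X_{\bf R}]=\Theta(\alpha M^2+\beta KM)$.
\end{enumerate}

\section{Main Results}

All limits are taken as $M\to\infty$. Constants may depend on $G,p,\mu,\eta,\beta_{\max}$ and the bounds on $U/M$.

\subsection{Co-Clustering for Recommendation}

A standard coupon-collector argument gives the benchmark.

\begin{thm}\label{thm:it}
Let $K\ge2$ and let ${\bf B}_0$ satisfy Conditions \ref{c:sep}--\ref{c:het}. There is a constant $c>0$ with the following property. If $E[X_{\bf R}]\le cM\log M$, then for every algorithm $\Phi$ there is a matrix $\bf B$, obtained by permuting the sparse rows of ${\bf B}_0$, such that $\Pr(\Phi({\bf R})={\bf B}\mid{\bf B})=o(1)$.
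\end{thm}

The next theorem is our main result.

\begin{thm}\label{thm:main}
Under Conditions \ref{c:sep}--\ref{c:het}, there are a constant $C_0\ge1$ and a randomized polynomial-time algorithm $\Phi$ with the following property. Suppose that
\begin{itemize}[leftmargin=3.5em]
\item[(i)] $\alpha M^2\ge C_0K^2\log M$ or $\beta M\ge C_0K\log M$,
\end{itemize}
and that at least one of the following holds:
\begin{itemize}[leftmargin=3.5em]
\item[(ii-a)] $\alpha\beta M\ge C_0\log M$;
\item[(ii-b)] $\beta^2K\ge C_0\log M$;
\item[(ii-c)] $\beta K\ge C_0\log M$, \ $\alpha^2\beta^8M^5\ge K^3\log^{15}M$, \ and \ $\alpha^2\beta^4M^4\ge K^3\log^5M$.
\end{itemize}
Then $\Pr(\Phi({\bf R})={\bf B}\mid{\bf B})\to1$ uniformly in $\bf B$.
\end{thm}

Cases (ii-a) and (ii-b) are those of \cite{ZWYS}, with a constant in place of $\omega(1)$. Case (ii-c) is new. In terms of the number of ratings it gives the following.

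\begin{cor}\label{cor}
If $K\le\sqrt M$, the hypotheses of Theorem \ref{thm:main} can be met with
\[
E[X_{\bf R}]=O\big(M\log M+M^{7/10}K^{11/10}\log^{3/2}M\big).
\]
Hence, for $2\le K\le(M^3/\log^5M)^{1/11}$, the least number of ratings that permits exact recovery is $\Theta(M\log M)$, with or without the restriction to polynomial time.
\end{cor}

To see the idea, take $\alpha M=\beta K=d$ and ignore logarithms. Call the preferences of a user-cluster on the rich items, scaled to a unit vector, its \emph{profile}. Once the profiles are known, $O(\log M)$ ratings classify a user. We learn the profile of a rich user $v$ in three steps.
\begin{itemize}[leftmargin=2.5em]
\item[(i)] The similarity of a sparse user to $v$ is usually zero, but its mean is the inner product of their profiles. We regress this similarity on the users' ratings of the rich items. The result estimates the profile of $v$ with squared error about $K^4/(Md^3)$. This error can be polynomially large, but it is spread evenly over all directions.
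\item[(ii)] We remove the dominant directions of the data from the estimate, and weight each user by the square of the similarity it predicts. The leading eigenvectors of the weighted second moment, together with the removed directions, span a space of dimension about $\sqrt K$ that nearly contains the profile. This step needs $M^3d^{10}\ge K^{11}$.
\item[(iii)] We project an independent regression estimate onto this space. The profile survives and the noise does not.
\end{itemize}

\subsection{Limits of Low-Degree Estimators}

An estimator has \emph{degree at most $D$} if it is a sum of functions that each depend on at most $D$ entries of $\bf R$. This is the coordinate degree \cite{Kunisky}, and it covers all polynomials of degree $D$ in the ratings and erasure indicators. The failure of such estimators is commonly taken as evidence of computational hardness, although it is not a proof of it.

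Consider the following random instance. Let $U=M$, $G=2$ and $1/2<p<1$, and write the ratings as $\pm1$. Each cluster has two fixed rich members. The sparse entities choose their clusters independently and uniformly, and the $c_{kl}$ are independent uniform signs. If $K\to\infty$, $K=o(M/\log M)$ and $\mu>1/2$, then by the Chernoff bound this instance belongs to our model with probability $1-o(1)$.

\begin{thm}\label{thm:ld}
Let $d=\max\{1,\alpha M,\beta K\}$ and $\delta=d^2/\min\{K,K^3/M\}$. In the random instance, for every sparse user $u$, sparse item $m$ and estimator $f$ of degree at most $D$,
\[
E\big[(f({\bf R})-b_{um})^2\big]\ge1-C_1D^{12}\sqrt\delta,
\]
where $C_1$ depends only on $p$.
\end{thm}

In particular, suppose that $M\le E[X_{\bf R}]\le M^{-\tau}\min\{\sqrt{MK^3},M\sqrt K\}$ for a constant $\tau>0$. Then $d\le E[X_{\bf R}]/M$ and $\delta\le M^{-2\tau}$. So no estimator of degree $M^{\tau/13}$ is asymptotically better than the constant $0$. Table \ref{tab} collects the bounds.

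\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|l|}
\hline
Range of $K$ & Sufficient \cite{ZWYS} & Sufficient (here) & Necessary\\ \hline
$2$ to $M^{3/11}$ & $M\sqrt K$ & $M$ & $M$ (Theorem \ref{thm:it})\\
$M^{3/11}$ to $M^{1/3}$ & $M\sqrt K$ & $M^{7/10}K^{11/10}$ & $M$ (Theorem \ref{thm:it})\\
$M^{1/3}$ to $M^{1/2}$ & $M\sqrt K$ & $M^{7/10}K^{11/10}$ & $\sqrt{MK^3}$ (low degree)\\
$M^{1/2}$ to $M^{2/3}$ & $M\sqrt K$ & $M\sqrt K$ & $M\sqrt K$ (low degree)\\
above $M^{2/3}$ & $K^2$ & $K^2$ & $K^2$ \cite{ZWYS}\\ \hline
\end{tabular}
\caption{Number of ratings for the best choice of $\alpha$ and $\beta$, up to factors $M^{o(1)}$.}\label{tab}
\end{table}

\section{Algorithms}

Put $L=\log M$ (natural logarithm), $T=\lceil L\rceil$, $\epsilon=1/\log L$ and $h=4T(T+1)K/U$.

\subsection{Co-Clustering by Regression}

Let ${\bf e}_1,\dots,{\bf e}_G$ be the standard basis of $\mathbb R^G$ and let $\bf 1$ be the all-ones vector. Set $y_{um}=0$ if $r_{um}=\star$, and otherwise
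\[
y_{um}=\frac{{\bf e}_{r_{um}}-q{\bf 1}}{\rho_{um}(p-q)}.
\]
Then $E[y_{um}]={\bf e}_{b_{um}}$. The \emph{similarity} of users $u\ne v$ on a set $\mathcal I$ of items is
\[
\sigma_{uv}(\mathcal I)=\frac1{|\mathcal I|}\sum_{m\in\mathcal I}\langle y_{um},y_{vm}\rangle .
\]
Its mean is the fraction of $\mathcal I$ on which their preferences agree. We write $\mathcal S$ for the set of sparse items.

Given two distinct rich items $m_l,m_l'$ from each item-cluster $l$, define vectors in $\mathbb R^{GK}$ by
\[
x_u=K^{-1/2}(y_{um_l})_{l\le K},\qquad x'_u=K^{-1/2}(y_{um'_l})_{l\le K},\qquad \phi_k=K^{-1/2}({\bf e}_{c_{kl}})_{l\le K}.
\]
The unit vector $\phi_k$ is the profile of user-cluster $k$. For $x\in\mathbb R^{GK}$, let $x^{(l)}$ be $x$ with all but its $l$th group of $G$ coordinates set to zero.

Steps (i)--(iv) below are written for users. Each is also carried out with users and items exchanged.

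\noindent\hrulefill

\noindent{\bf Co-Clustering by Regression (CoReg)}
\begin{itemize}[leftmargin=2.5em]
\item[(i)] Declare a user rich if the user has at least $\beta M/2$ ratings.
\item[(ii)] Group the rich users by joining $u$ and $v$ when $\sigma_{uv}(\mathcal S)>(1+\mu)/2$. Let the \emph{leader} $v_j$ be the member of group $j$ with the smallest index. Let $m_l,m_l'$ be the first two members of the $l$th group of rich items.
\item[(iii)] If (ii-a) holds, assign each sparse user $u$ to the $j$ maximizing $\sigma_{uv_j}(\mathcal S)$. Otherwise, if (ii-b) holds, use $\sigma_{uv_j}(\{m_1,\dots,m_K\})$ instead.
\item[(iv)] If neither holds, place the sparse users independently and uniformly into $4T(T+1)$ batches, and divide the batches into two equal halves. For each half, do the following.
\begin{itemize}
\item For each $j$, run the procedure PE below $T$ times, on disjoint sets of $2T+2$ batches.
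\item Among the $T$ outputs, select one that is the center of the smallest ball containing more than half of them.
\item In each group of coordinates, set the largest to $K^{-1/2}$ and the others to $0$. Call the result $\hat\phi_j$.
\item Assign each user $u$ of the \emph{other} half to the $j$ maximizing $\langle x_u,\hat\phi_j\rangle$.
\end{itemize}
\item[(v)] Fill each block with its most frequent observed rating.
\end{itemize}
\noindent\hrulefill

\subsection{Profile Estimation}

For a vector $g$, let $\tilde g=g$ if $h\|g\|^2\le L^{-2}$, and let $\tilde g=0$ otherwise. For vectors $g_u,g_u'$ indexed by a batch $\mathcal B$, define
\[
\widehat S(g,g')=\frac h2\sum_{u\in\mathcal B}\big(\tilde g_u\tilde g_u'^{\top}+\tilde g'_u\tilde g_u^{\top}\big).
\]

\noindent\hrulefill

\noindent{\bf Profile Estimation (PE) for cluster $j$}
\begin{itemize}[leftmargin=2.5em]
\item[(i)] On the first batch, compute $A=\widehat S(x,x')+\epsilon I$. Return $0$ if $A$ is not positive definite. Let $P$ be the orthogonal projection onto the span of the eigenvectors of $A$ with eigenvalue at most $\sqrt K$.
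\item[(ii)] Write $z_u=\sigma_{uv_j}(\mathcal S)$. Starting from $\theta_0=0$, use new batches $\mathcal B_0,\dots,\mathcal B_{T-1}$ to compute
\[
\theta_{t+1}=\theta_t+A^{-1}\Big(h\sum_{u\in\mathcal B_t}\big(z_u-\langle x_u',\theta_t\rangle\big)x_u-\epsilon\theta_t\Big).
\]
Let $\theta=\theta_T$. Repeat on $T$ further batches to obtain $\theta'$.
\item[(iii)] Let $\psi=P\theta$. On the last batch, compute
\[
g_u=P\sum_{l\ne l'}\langle\psi,x_u^{(l')}\rangle\,x_u^{(l)},
\]
and compute $g'_u$ from $x_u'$ in the same way. Let $\mathcal E$ be the span of the eigenvectors of $\widehat S(g,g')$ with eigenvalue greater than $\epsilon$.
\item[(iv)] Return $\Pi\theta'$, where $\Pi$ is the orthogonal projection onto $\mathcal E+\ker P$.
\end{itemize}
\noindent\hrulefill

\medskip
Besides forming sums and products of the data, CoReg performs $O(K\log M)$ inversions and eigendecompositions of $GK\times GK$ matrices. It therefore runs in polynomial time.

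\section{Proofs}

\subsection{Notation}

\begin{itemize}[leftmargin=*]
\item $C$ and $c$ are positive constants that may change from line to line. All $o(1)$ terms are uniform in $\bf B$ and in the cluster indices.
\item $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the positive semidefinite order.
\item $A\approx A'$ means $(1-o(1))A'\preceq A\preceq(1+o(1))A'$.
\item $a\lesssim b$ means $a\le C\epsilon^{-C}b$, with $\preceq$ in the case of matrices. Only powers of $\log\log M$ are hidden, so $0\le a\lesssim L^{-c}$ implies $a=o(1)$. By Markov's inequality, a nonnegative variable with mean $\lesssim b$ is $\lesssim b$ with probability at least $1-\epsilon$.
\end{itemize}

We use two forms of Bernstein's inequality. If $Z_1,\dots,Z_N$ are independent, $|Z_i|\le C/\rho$ and $\Pr(Z_i\ne0)\le\rho$, then
\begin{equation}\label{eq:bern}
\Pr\Big(\Big|\frac1N\sum_i(Z_i-EZ_i)\Big|>t\Big)\le2e^{-cN\rho t^2}\qquad(0<t\le1).
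\end{equation}
If the $Z_i$ are independent centered symmetric $n\times n$ matrices with $\|Z_i\|\le b$ and $\|\sum_iEZ_i^2\|\le s$, then \cite[Theorem 1.4]{Tropp}
\begin{equation}\label{eq:mbern}
\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{s+bt/3}\Big).
\end{equation}

\subsection{Proof of Theorem \ref{thm:it}}

At least $U/2$ users are sparse, and they all have the same expected number $a$ of ratings. Hence $a\le2cML/U$. A sparse user has no rating with probability at least $\exp(-a/(1-\beta_{\max}))$, which is at least $M^{-1/4}$ when $c$ is small.

Choose $\Omega(M)$ disjoint pairs of sparse users, with the two users of each pair in different clusters. Obtain $\bf B$ from ${\bf B}_0$ by swapping the rows of each pair independently with probability $1/2$. The number $N$ of pairs with no rating is binomial with mean $\Omega(\sqrt M)$. Given $\bf R$, the swaps of these pairs are still independent and uniform. So any algorithm succeeds with probability at most $E[2^{-N}]=o(1)$ on average over $\bf B$, and therefore for some $\bf B$. \qed

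\subsection{Proof of Theorem \ref{thm:main}}

We treat the users; the argument for items is the same because $U=\Theta(M)$. We analyze each step of CoReg as if it were given the true sets and clusters sought by the earlier steps. These are deterministic, so no conditioning is involved, and a union bound over the steps covers the actual algorithm.

\subsubsection*{Steps (i), (ii), (iii) and (v)}

If (ii-c) holds and (ii-a) fails, then
\begin{equation}\label{eq:lam}
\Big(\frac{\beta^2M}K\Big)^3=\frac{\alpha^2\beta^8M^5}{K^3(\alpha\beta M)^2}\ge\frac{L^{13}}{C_0^2}.
\end{equation}
So $\beta^2M\ge C_0L$ in all three cases, for large $M$.

A rich user has $\beta M$ ratings on average, and a sparse user has at most $\alpha M+\eta\beta K=o(\beta M)$. By the Chernoff bound, step (i) is correct with probability $1-o(1)$ when $C_0$ is large.

Every item-cluster makes up a fraction $(1+o(1))/K$ of $\mathcal S$, and also of $\{m_1,\dots,m_K\}$. On either set, the mean similarity is therefore $1$ within a cluster and at most $\mu+o(1)$ across clusters. In particular,
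\begin{equation}\label{eq:sep}
\langle\phi_k,\phi_j\rangle\le\mu+o(1)\qquad(k\ne j).
\end{equation}
Apply \eqref{eq:bern} with $t=(1-\mu)/4$. For step (ii) take $(N,\rho)=(|\mathcal S|,\beta^2)$. For step (iii) take $(|\mathcal S|,\alpha\beta)$ or $(K,\beta^2)$. When $C_0$ is large, each similarity used is within $t$ of its mean with probability $1-O(M^{-3})$. So both steps are correct with probability $1-o(1)$.

By hypothesis (i), the expected number $N$ of ratings in a block is at least $cC_0L$. The lead of the true value over a given wrong value is a sum of independent terms in $\{-1,0,1\}$. It has mean $(p-q)N$ and variance at most $N$, so it is positive with probability at least $1-e^{-cN}$. Thus step (v) is correct with probability $1-o(1)$.

\subsubsection*{Setting for step (iv)}

From now on (ii-c) holds, while (ii-a) and (ii-b) fail. Define
\[
d=\beta K,\qquad \gamma=\frac{hK^2}{d^2}=\frac h{\beta^2},\qquad \Lambda=1+\frac{hK}{\alpha\beta^2M}.
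\]
We have $L\le d\le K$ and $h=\Theta(KL^2/M)$. By (ii-c),
\[
(\Lambda-1)^2=\Theta\Big(\frac{K^4L^4}{\alpha^2\beta^4M^4}\Big)=O(K/L),\qquad
\frac{\gamma(\Lambda-1)^2}{d^2}=\Theta\Big(\frac{K^3L^6}{\alpha^2\beta^8M^5}\Big)=O(L^{-9}).
\]
Together with \eqref{eq:lam} and the failure of (ii-b), this gives
\begin{equation}\label{eq:par}
\gamma=O(L^{-7/3}),\qquad \Lambda^2=O(K/L),\qquad \frac{\gamma\Lambda^2}{d^2}=O(L^{-4}),\qquad d^2=O(KL).
\end{equation}

Let $\mathcal S_l$ be the set of sparse items in cluster $l$, and put
\[
\theta_j^*=\frac{\sqrt K}{|\mathcal S|}\Big(\sum_{m\in\mathcal S_l}y_{v_jm}\Big)_{l\le K}.
\]
The following two statements hold with probability $1-o(1)$.
\begin{itemize}[leftmargin=*]
\item Every batch has $(1+o(1))/h$ users from every cluster. This follows from the Chernoff bound, since $1/h\ge1/\gamma=\Omega(L^{7/3})$.
\item Every leader has at most $2\beta M$ ratings, and $\max_j\|\theta^*_j-\phi_j\|=o(1)$. For the second claim, apply \eqref{eq:bern} to each coordinate with $N=|\mathcal S_l|$, $\rho=\beta$ and $t=1/L$. Here $N\rho=\Omega(L^{13/3})$ by \eqref{eq:lam}.
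\end{itemize}
We condition on batches and leaders' ratings for which both statements hold. Fix $j$, and write $\theta^*=\theta_j^*$ and $\Sigma=\sum_k\phi_k\phi_k^\top$. The variables $x_u,x_u',z_u$ of all sparse users are now jointly independent. For $u$ in cluster $k$, the vectors $x_u$ and $x_u'$ have the same law, and
\begin{equation}\label{eq:mom}
Ex_u=\phi_k,\qquad \Cov(x_u)\preceq\frac CdI,\qquad Ez_u=\langle\theta^*,\phi_k\rangle,\qquad \Var(z_u)\le\frac C{\alpha\beta M}.
\end{equation}
The last bound holds because $|\mathcal S|z_u$ is a sum of at most $2\beta M$ independent terms, each of variance at most $C/(\alpha\beta^2)$.

\subsubsection*{Second moments}

\begin{lem}\label{lem:cov}
Let $g_u,g_u'$ $(u\in\mathcal B)$ be jointly independent random vectors in $\mathbb R^{GK}$, where $g'_u$ has the law of $g_u$. Put
\[
S=h\sum_u(Eg_u)(Eg_u)^\top,\qquad Q=h^2\sum_uE\|g_u\|^2\,E[g_ug_u^\top].
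\]
If $Q\lesssim L^{-7/3}(S+I)$, then $\widehat S(g,g')+\epsilon I\approx S+\epsilon I$ with probability $1-o(1)$.
\end{lem}

\begin{proof}
Let $\Gamma=(S+\epsilon I)^{-1/2}$, so that $\|\Gamma Q\Gamma\|\lesssim L^{-7/3}$. We must show that $\|\Gamma(\widehat S-S)\Gamma\|=o(1)$.

Let $\Delta_u=Eg_u-E\tilde g_u$. By the Cauchy--Schwarz and Markov inequalities, every vector $w$ satisfies
\[
\langle w,\Delta_u\rangle^2\le E\langle w,g_u\rangle^2\cdot hL^2E\|g_u\|^2 .
\]
Hence $h\sum_u\Delta_u\Delta_u^\top\preceq L^2Q$, and the matrix with columns $\sqrt h\,\Gamma\Delta_u$ has norm $o(1)$. The matrix with columns $\sqrt h\,\Gamma Eg_u$ has norm at most $1$. Since $E\widehat S=h\sum_u(E\tilde g_u)(E\tilde g_u)^\top$, we get $\|\Gamma(E\widehat S-S)\Gamma\|=o(1)$.

Next, write $\Gamma\widehat S\Gamma=\sum_uZ_u$, where $Z_u=(N_u+N_u^\top)/2$ and $N_u=h\Gamma\tilde g_u\tilde g_u'^\top\Gamma$. Truncation gives $\|Z_u\|\le L^{-2}/\epsilon$. Also $Z_u^2\preceq(N_uN_u^\top+N_u^\top N_u)/2$, so
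\[
\sum_uE(Z_u-EZ_u)^2\preceq\sum_uEZ_u^2\preceq\epsilon^{-1}\Gamma Q\Gamma .
\]
By \eqref{eq:mbern} with $t=L^{-1/3}$, we have $\|\Gamma(\widehat S-E\widehat S)\Gamma\|\le L^{-1/3}$ except with probability at most $2GK\exp(-c\epsilon^CL^{5/3})=o(1)$.
\end{proof}

Apply the lemma to $x_u,x_u'$. Here $S\approx\Sigma$, and \eqref{eq:mom} gives
\[
Q\lesssim\frac{hK}d\Big(\Sigma+\frac KdI\Big)\preceq\gamma(\Sigma+I).
\]
So $A\approx\Sigma+\epsilon I$ with probability $1-o(1)$. We condition on such an $A$. Since $\tr\Sigma=K$,
\begin{equation}\label{eq:A}
A\succeq\frac\epsilon2I,\qquad\Sigma\preceq2A,\qquad\tr A\le CK,\qquad\|P\Sigma P\|\le2\sqrt K,\qquad\dim\ker P\le C\sqrt K.
\end{equation}

\subsubsection*{The regression estimate}

\begin{lem}\label{lem:reg}
We have $\|E\theta-\phi_j\|=o(1)$ and $\Cov(\theta)\lesssim(\Lambda/K)I$. The same holds for $\theta'$.
\end{lem}

\begin{proof}
Let $\Sigma_t=h\sum_{u\in\mathcal B_t}(Ex_u)(Ex_u)^\top\approx\Sigma$ and $w_u=z_u-\langle x'_u,\theta_t\rangle$. By \eqref{eq:mom},
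\[
h\sum_{u\in\mathcal B_t}w_ux_u=\Sigma_t(\theta^*-\theta_t)+\xi_t,\qquad\text{where }E[\xi_t\mid\theta_t]=0 .
\]
In terms of $f_t=A^{1/2}(\theta_t-\theta^*)$, the iteration reads
\begin{equation}\label{eq:rec}
f_{t+1}=J_tf_t-\epsilon A^{-1/2}\theta^*+A^{-1/2}\xi_t,\qquad J_t=I-A^{-1/2}(\Sigma_t+\epsilon I)A^{-1/2}.
\end{equation}
Under our conditioning $J_t$ is deterministic, and $\|J_t\|\le1/4$ for large $M$.

\emph{Mean.} From $\phi_j\phi_j^\top\preceq\Sigma\preceq2A$ we get $\|A^{-1/2}\phi_j\|\le\sqrt2$. Therefore
\[
\epsilon\|A^{-1/2}\theta^*\|\le\sqrt2\,\epsilon+\sqrt{2\epsilon}\,\|\theta^*-\phi_j\|=o(\sqrt\epsilon).
\]
Since $\|f_0\|\le C\sqrt K$, taking expectations in \eqref{eq:rec} gives
\begin{equation}\label{eq:mean}
\|Ef_t\|\le C4^{-t}\sqrt K+o(\sqrt\epsilon).
\end{equation}
As $4^{-T}\le1/M$ and $\|A^{-1/2}\|\le\sqrt{2/\epsilon}$, it follows that $\|E\theta-\theta^*\|=o(1)$. This proves the first claim.

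\emph{Covariance.} Condition on $\theta_t$ and let $u$ be in cluster $k$. Then $w_u$ is independent of $x_u$ and has mean $\langle\theta^*-\theta_t,\phi_k\rangle$. Since $\|\theta_t\|^2\lesssim1+\|f_t\|^2$,
\[
\Var(w_u)\lesssim\tau_t:=\frac1{\alpha\beta M}+\frac{1+\|f_t\|^2}d .
\]
Moreover $\Cov(w_ux_u)=E[w_u^2]\Cov(x_u)+\Var(w_u)\phi_k\phi_k^\top$, and $\sum_k\langle\theta^*-\theta_t,\phi_k\rangle^2\le2\|f_t\|^2$. Summing over the batch gives
\[
\Cov(\xi_t\mid\theta_t)\lesssim h\Big(\frac{K\tau_t+\|f_t\|^2}dI+\tau_t\Sigma\Big).
\]
Using \eqref{eq:A} and $d\le K$, we obtain
\[
\big\|\Cov(A^{-1/2}\xi_t\mid\theta_t)\big\|\lesssim\frac{hK}{d\,\alpha\beta M}+\frac{hK}{d^2}(1+\|f_t\|^2)\le\frac{\Lambda+\gamma\|f_t\|^2}K .
\]
Let $\lambda_t=\|\Cov(f_t)\|$, so $\lambda_0=0$. By \eqref{eq:mean}, $E\|f_t\|^2\le C(16^{-t}K+1)+GK\lambda_t$. The vectors $f_t$ and $\xi_t$ are uncorrelated, so \eqref{eq:rec} yields
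\[
\lambda_{t+1}\le\frac{\lambda_t}{16}+C\epsilon^{-C}\Big(\frac\Lambda K+16^{-t}+\gamma\lambda_t\Big)\le\frac{\lambda_t}4+C\epsilon^{-C}\Big(\frac\Lambda K+16^{-t}\Big).
\]
Hence $\lambda_T\lesssim\Lambda/K+4^{-T}\lesssim\Lambda/K$. Finally, $\|\Cov(\theta)\|\le2\lambda_T/\epsilon$.
\end{proof}

\subsubsection*{A small subspace containing the profile}

\begin{lem}\label{lem:sub}
With probability $1-o(1)$, $\operatorname{rank}\Pi\lesssim\sqrt K$ and $\|(I-\Pi)\phi_j\|=o(1)$.
\end{lem}

\begin{proof}
Let $a_k=\langle\psi,\phi_k\rangle$. By Lemma \ref{lem:reg}, \eqref{eq:par} and \eqref{eq:A},
\[
E\|\psi\|^2\lesssim\Lambda,\qquad E\sum_ka_k^2\lesssim\|P\Sigma P\|+\Lambda\lesssim\sqrt K .
\]
Also $Ea_j=\|P\phi_j\|^2+o(1)$ and $\Var(a_j)\lesssim\Lambda/K\lesssim1/L$. So with probability $1-o(1)$,
\begin{equation}\label{eq:psi}
\|\psi\|^2\lesssim\Lambda,\qquad\sum_ka_k^2\lesssim\sqrt K,\qquad a_j=\|P\phi_j\|^2+o(1).
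\end{equation}
Condition on such a $\psi$. We verify the hypothesis of Lemma \ref{lem:cov} for the vectors $g_u,g'_u$ of PE.

Let $u$ be in cluster $k$. The components $x_u^{(l)}$ are independent, so
\begin{equation}\label{eq:gbar}
\bar g_k:=Eg_u=a_kP\phi_k-P\sum_l\langle\psi,\phi_k^{(l)}\rangle\phi_k^{(l)},\qquad\|\bar g_k-a_kP\phi_k\|\le\frac{\|\psi\|}K .
\end{equation}
The inequality holds because the $\phi_k^{(l)}$ are orthogonal and have squared norm $1/K$.

For a unit vector $w$, put $W_l=\langle Pw,x_u^{(l)}\rangle$ and $V_l=\langle\psi,x_u^{(l)}\rangle$. Let $W_l^\circ,V_l^\circ$ be their centered versions. The pairs $(W_l,V_l)$ are independent across $l$, and
\[
\sum_l\Var W_l\le\frac Cd,\qquad\sum_l\Var V_l\lesssim\frac\Lambda d,\qquad(EW_l)^2\le\frac1K,\qquad(EV_l)^2\lesssim\frac\Lambda K .
\]
We have the decomposition
\[
\langle w,g_u-\bar g_k\rangle=\sum_lW_l^\circ(a_k-EV_l)+\sum_lV_l^\circ\big(\langle w,P\phi_k\rangle-EW_l\big)+\sum_{l\ne l'}W_l^\circ V_{l'}^\circ .
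\]
The first two sums have independent centered terms. The third has second moment at most $2(\sum_l\Var W_l)(\sum_l\Var V_l)$. Since $d\le K$, it follows that
\[
\Cov(g_u)\lesssim s_kI+\frac\Lambda dP\phi_k\phi_k^\top P,\qquad E\|g_u\|^2\lesssim Ks_k,\qquad\text{where }s_k=\frac{a_k^2}d+\frac\Lambda{d^2}.
\]
In Lemma \ref{lem:cov} we thus have $S\approx\sum_k\bar g_k\bar g_k^\top$. Using $hK=\gamma d^2/K$, we also have
\[
Q\lesssim\frac{\gamma d^2}K\Big[\big(\max_ks_k\big)S+\Big(\sum_ks_k^2\Big)I+\frac\Lambda d\sum_ks_kP\phi_k\phi_k^\top P\Big].
\]
By \eqref{eq:psi}, $a_k^2\le\|\psi\|^2\lesssim\Lambda$ and $\sum_ka_k^4\lesssim K$. With \eqref{eq:A}, the three terms are bounded as follows:
\begin{align*}
\frac{\gamma d^2}K\max_ks_k&\lesssim\gamma\,\frac{d\Lambda}K,\\
\frac{\gamma d^2}K\sum_ks_k^2&\lesssim\gamma+\frac{\gamma\Lambda^2}{d^2},\\
\frac{\gamma d\Lambda}K\Big\|\sum_ks_kP\phi_k\phi_k^\top P\Big\|&\lesssim\frac{\gamma d\Lambda}K\Big(\frac{\sqrt K}d+\frac{\Lambda\sqrt K}{d^2}\Big)=\gamma\,\frac\Lambda{\sqrt K}+\frac{\gamma\Lambda^2}{d^2}\cdot\frac d{\sqrt K}.
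\end{align*}
Each right-hand side is $O(L^{-7/3})$ by \eqref{eq:par}. Hence $\widehat S(g,g')+\epsilon I\approx S+\epsilon I$ with probability $1-o(1)$. Assume that this event occurs.

Every unit vector $w\in\mathcal E$ then has $w^\top Sw\ge\epsilon/2$. So $\dim\mathcal E\le2\tr S/\epsilon\lesssim\sqrt K$, by \eqref{eq:psi} and \eqref{eq:gbar}. With \eqref{eq:A}, this bounds the rank of $\Pi$.

Every unit vector $w\perp\mathcal E$ has $w^\top Sw\le2\epsilon$, and so $\|(I-\Pi)\bar g_j\|^2\le3\epsilon$. Let $\zeta=\|(I-\Pi)\phi_j\|\le1$. The range of $\Pi$ contains $\ker P$, so $(I-\Pi)P=I-\Pi$. This gives $\zeta\le\|P\phi_j\|$. By \eqref{eq:gbar}, it also gives $|a_j|\zeta\le\sqrt{3\epsilon}+\|\psi\|/K=o(1)$. Therefore
\[
\zeta^3\le\|P\phi_j\|^2\zeta\le(|a_j|+o(1))\zeta=o(1).\qedhere
\]
\end{proof}

\subsubsection*{Completion of step (iv)}

Given $A$, the vector $\theta'$ is independent of $\Pi$. On the event of Lemma \ref{lem:sub}, Lemma \ref{lem:reg} and \eqref{eq:par} give
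\[
E\big[\|\Pi(\theta'-E\theta')\|^2\mid\Pi\big]\lesssim\sqrt K\cdot\frac\Lambda K\lesssim L^{-1/2}.
\]
Moreover,
\[
\|\Pi\theta'-\phi_j\|\le\|\Pi(\theta'-E\theta')\|+\|E\theta'-\phi_j\|+\|(I-\Pi)\phi_j\|.
\]
Now remove the conditioning on $A$. There is a deterministic $\epsilon'=o(1)$ such that one run of PE is within $\epsilon'$ of $\phi_j$ with probability at least $1-\epsilon'$.

The $T$ runs for cluster $j$ are independent, given the batches and the leaders' ratings. The probability that at least half of them fail is at most $2^T(\epsilon')^{T/2}=M^{-\omega(1)}$. So with probability $1-o(1)$, a majority of the runs succeed for every $j$ and in both halves. The selected ball then has radius at most $2\epsilon'$ and contains a successful output, so its center is within $3\epsilon'$ of $\phi_j$.

A group of coordinates that is rounded incorrectly contributes at least $1/(2K)$ to the squared error of this center. Hence only $o(K)$ groups are rounded incorrectly, and $\|\hat\phi_j-\phi_j\|=o(1)$.

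Let $u$ be a user of cluster $k$ in the other half. Then $x_u$ is independent of the $\hat\phi_j$. By \eqref{eq:sep}, the score $\langle x_u,\hat\phi_j\rangle$ has conditional mean $1-o(1)$ if $j=k$, and at most $\mu+o(1)$ otherwise. The score is an average of $K$ independent terms, each a coordinate of some $y_{um_l}$. Apply \eqref{eq:bern} with $N=K$, $\rho=\beta$ and $t=(1-\mu)/4$. Since $\beta K\ge C_0L$, a union bound over $u$ and $j$ shows that all users are assigned correctly with probability $1-o(1)$. This proves Theorem \ref{thm:main}. \qed

\subsection{Proof of Corollary \ref{cor}}

Take
\[
d=\frac{C_0L}{\beta_{\max}}+K^{11/10}M^{-3/10}L^{3/2},\qquad\alpha=\frac dM,\qquad\beta=\min\Big\{\frac dK,\beta_{\max}\Big\}.
\]
Then $\alpha=o(\beta)$ and $E[X_{\bf R}]=O(dM)$. Hypothesis (i) holds because $\alpha M^2=dM\ge C_0K^2L$. If $\beta=\beta_{\max}$, then (ii-a) holds. Otherwise $\beta K=d\ge C_0L$, and
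\[
\alpha^2\beta^8M^5=\frac{d^{10}M^3}{K^8}\ge K^3L^{15},\qquad
\alpha^2\beta^4M^4=\frac{d^6M^2}{K^4}\ge K^{13/5}M^{1/5}L^9\ge K^3L^9 .
\]
So (ii-c) holds. If $K^{11}\le M^3/L^5$ then $d=O(L)$, and Theorem \ref{thm:it} gives the matching lower bound. \qed

\medskip
For $K>\sqrt M$, the sufficient entries of Table \ref{tab} follow from (ii-b), with $\alpha=C_0K^2L/M^2$ and $\beta=\max\{\sqrt{C_0L/K},\sqrt\alpha\}$.

\subsection{Proof of Theorem \ref{thm:ld}}

We may assume that $D\ge1$ and $\delta\le1$. Form a complete bipartite graph with users on one side and items on the other. Each sparse entity is a \emph{sparse vertex}, and the two rich members of a cluster together form one \emph{rich vertex}. An edge $e$ carries at most four entries of $\bf R$, jointly denoted by $Y_e$. These entries have a common true value $X_e\in\{\pm1\}$. Let $\rho_e=d/M$ if both ends of $e$ are sparse, and $\rho_e=d/K$ otherwise. Let $e_0=(u,m)$. For a set $H$ of edges, write $X^H=\prod_{e\in H}X_e$, and similarly for other families indexed by edges.

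\emph{Reduction to cumulants.} Let $P_{\pm}$ be the law of $Y_e$ given $X_e=\pm1$, and put
\[
Z_e=\frac{P_+(Y_e)-P_-(Y_e)}{2P_{X_e}(Y_e)} .
\]
Given $X$, the $Z_e$ are independent and centered. Each is bounded because $p<1$, and it vanishes when all of $Y_e$ is erased. So $E[Z_e^2\mid X]\le C\rho_e$. If a function $\chi_e$ has $E[\chi_e(Y_e)\mid X]=a_e+a'_eX_e$, then $E[Z_e\chi_e(Y_e)\mid X]=a'_e$.

Let $\kappa_H$ be the joint cumulant of $X_{e_0}$ and $(X_e)_{e\in H}$, and put $\Psi=\sum_{|H|\le D}\kappa_HZ^H$. Cumulants satisfy $E[X_{e_0}X^J]=\sum_{H\subseteq J}\kappa_HE[X^{J\setminus H}]$. So for $f=\prod_{e\in F}\chi_e(Y_e)$ with $|F|\le D$,
\[
E[fX_{e_0}]=\sum_{J\subseteq F}a^{F\setminus J}(a')^J\sum_{H\subseteq J}\kappa_HE[X^{J\setminus H}]=\sum_{H\subseteq F}\kappa_HE[fZ^H]=E[f\Psi].
\]
Such products span the estimators of degree at most $D$. Hence every such estimator satisfies
\begin{equation}\label{eq:dual}
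E(f-X_{e_0})^2=1+Ef^2-2E[f\Psi]\ge1-E\Psi^2\ge1-\sum_{|H|\le D}C^{|H|}\kappa_H^2\rho^H .
\end{equation}
Note that $\kappa_\emptyset=0$.

\emph{Bounding one cumulant.} Let $|H|=n\ge1$, and consider the $n+1$ edges consisting of $e_0$ and $H$, where $e_0$ may occur twice. For a subfamily $F$, let $I_F$ indicate that all its edges lie in one block of $\bf B$. Given the cluster labels, the joint cumulant of $(X_e)_{e\in F}$ is $k_{|F|}I_F$, where $k_s$ is the $s$th cumulant of a uniform sign. The law of total cumulance \cite{Brillinger} gives
\[
\kappa_H=\sum_{\mathcal P}\Big(\prod_{F\in\mathcal P}k_{|F|}\Big)\,\kappa(I_F:F\in\mathcal P),
\]
where $\mathcal P$ runs over the partitions of the $n+1$ edges.

A term vanishes if some part is a singleton. By independence, it also vanishes if the parts split into two nonempty groups with no sparse vertex in common. For each remaining $\mathcal P$, we can therefore fix a list of the edges, part by part, with two properties. The list starts with $e_0$, and the first edge of every later part contains a sparse vertex that has already appeared. Call a vertex \emph{tied} if it first appears in an edge that is not the first of its part. Let $r(\mathcal P)$ be the number of tied vertices.

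The event $I_F=1$ forces each tied vertex introduced in $F$ into the cluster of an earlier vertex, namely the end of the first edge of $F$ on the same side. These constraints form a forest. Any $s$ of them hold together with probability at most $K^{-s}$: the probability is $0$ if they connect two rich vertices, and $K^{-s}$ otherwise. So every product of moments in the moment--cumulant formula for $\kappa(I_F:F\in\mathcal P)$ is at most $K^{-r(\mathcal P)}$.

For $s$ variables, the absolute values of the coefficients in that formula sum to at most $s^s$. In particular $|k_s|\le s^s$. Thus $|\kappa_H|\le(n+1)^{2(n+1)}\sum_{\mathcal P}K^{-r(\mathcal P)}$. There are at most $(n+1)^{n+1}$ partitions, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:kappa}
\kappa_H^2\le(2D)^{10n}\sum_{\mathcal P}K^{-2r(\mathcal P)} .
\end{equation}

\emph{Counting.} The \emph{pattern} of a list records, for each edge after $e_0$, whether it starts a part. For each end of the edge, it also records whether that end is a new sparse vertex, a new rich vertex, or a specified earlier vertex. There are at most $(2(n+2)^2)^n$ patterns. A pattern and the identities of its new vertices determine $(H,\mathcal P)$.

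Fix a pattern and sum $\rho^HK^{-2r(\mathcal P)}$ over these identities. The sum is at most a product with one factor for each edge after $e_0$. Let $\nu=\max\{1,M/K^2\}$, so that $\nu\le M/K$ and $\delta=d^2\nu/K$.
\begin{itemize}[leftmargin=*]
\item Case 1: the edge starts a part. It has an old sparse end, so its factor is at most $\max\{M\cdot d/M,\ K\cdot d/K\}=d$.
\item Case 2: the edge does not start a part. A new sparse end contributes at most $M/K^2$, a new rich end at most $1/K$, and an old end $1$. So its factor is at most $\max\{\nu^2d/M,\ \nu d/K\}=\delta/d$.
\end{itemize}
If the first part has $s$ edges besides $e_0$, it contributes at most $\delta^s$. A later part with $s\ge2$ edges contributes at most $d(\delta/d)^{s-1}\le\delta^{s/2}$. So each pattern contributes at most $\delta^{n/2}$.

By \eqref{eq:kappa}, the sum in \eqref{eq:dual} is at most $\sum_{n=1}^D(C'D^{12}\sqrt\delta)^n$ for a constant $C'$. Take $C_1=2C'$. If $C'D^{12}\sqrt\delta\le1/2$, the sum is at most $C_1D^{12}\sqrt\delta$, as required. Otherwise the claimed bound is negative and holds trivially. \qed

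\section{Conclusion}

Similarities to rich users that are individually almost worthless can be pooled, through the rich items, to learn the profile of every cluster. For $K\le\sqrt M$, this lowers the number of ratings needed for efficient exact co-clustering from about $M\sqrt K$ to about $M+M^{7/10}K^{11/10}$. The optimal order $M\log M$ is reached with nearly $M^{3/11}$ clusters. We have not determined the optimal exponent for $M^{3/11}<K<M^{1/2}$; the gap is largest at $K=M^{1/3}$, where it is a factor $M^{1/15}$. The results are asymptotic, and we have not evaluated CoReg on real data.

\end{document}
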